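# On the Economic Value of Ramp-Constrained Storage That Is Predictable from Recent Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system operator who cannot observe the state of a storage device may need reserves to cover its response to prices. We ask how much a device can earn if its response must be determined by the current price and the $w$ previous prices, so that no such reserve is needed. We study lossless storage with unit ramp limit and integer capacity $n$, under exogenous i.i.d. prices in an interval of length $\Delta$. The largest long-run value over all such price distributions is exactly

$$\frac{\Delta}{2}\left(\frac{n}{n+1}-\frac1{n+1}\sum_{j=1}^{n}\cos^{2\lceil w/2\rceil}\frac{\pi j}{n+1}\right).$$

The bound of Faghih, Roozbehani and Dahleh is the limit $w\to\infty$. We construct a policy that is optimal for every two-point distribution. For a continuous distribution with density $f>0$ at its median, and $n\ge 2\sqrt{w\ln w}$, the least loss relative to unlimited capacity and memory is $(1+o(1))/(4fw)$ as $w\to\infty$. This loss cannot be avoided even if a time-invariant forecast may err by $o(1/(n+w))$ per stage on average.

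## 1. Introduction

The response of a storage device to a price depends on how much energy it holds. This dependence is the source of its arbitrage value, and it also makes the response hard to anticipate. Faghih, Roozbehani and Dahleh (2012) studied both effects. For i.i.d. prices in an interval of length $\Delta$, they showed that a device with unit ramp limit and capacity $n$ earns at most $\frac\Delta2\frac n{n+1}$ per stage. They also simulated an operator who misjudges the state by at most one unit. In their largest case the required reserves grew by 40% or more, and they suggested that the operator may need access to the exact state.

There is another remedy. Prices are public, so the device could be run in a way that lets the operator infer its response from recent prices alone. A model with finitely many price lags would then describe the device exactly. This paper determines what that requirement costs.

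Two streams of literature are related to this question. The first concerns storage with an observed state. Secomandi (2010) characterized optimal trading under rate limits, and Zheng et al. (2022) designed bids for an operator who monitors the state. Correa et al. (2023), Azar et al. (2025) and Aggarwal et al. (2026) compared online trading with perfect foresight. The closest result is due to Anunrojwong et al. (2026, Proposition 3.1). For regular price densities and a device that starts and ends far from its limits, they obtain $O(\log T)$ regret over $T$ stages. Restarting their policy every $w$ stages gives a predictable response with regret $O(w^{-1}\log w)$ per stage, using capacity proportional to $w$. Our Theorem 3 removes the logarithm, finds the optimal constant, and needs capacity only $2\sqrt{w\ln w}$.

The second stream concerns rules that read a sliding window. Pacut et al. (2022) study such rules as online algorithms with adversarial inputs. Testing a window rule on the rotations of a periodic input is an old idea. It underlies Golomb's bound for de Bruijn graphs, which Mykkeltveit (1972) proved tight, and the sampling bound of Kille et al. (2024). We borrow it for our upper bound. Recomputing a state by replaying the past goes back to Loynes (1962) and to Propp and Wilson (1996), whose look-back is unbounded. Here the look-back must be bounded, and successive replays must differ by no more than the ramp limit.

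The contributions are as follows. First, we find an optimal predictable policy and its exact value for every two-point distribution, capacity and window. Second, we bound the value for every bounded distribution, and obtain sharp finite-window versions of Theorem 2 and Corollary 1 of Faghih et al. Third, we find the sharp asymptotic loss for continuous prices with positive density at the median and sufficient capacity. Finally, we show that the asymptotic lower bounds on the loss persist when a small use of reserves is tolerated. To our knowledge, the optimal value under this constraint has not been determined before.

Section 2 presents the model. Section 3 gives the optimal policy, Section 4 the economic value, and Section 5 the implications for reserves. Section 6 concludes. All proofs are in the Appendix.

## 2. A Dynamic Model of Predictable Storage

### 2.1. Notation

Throughout, $n$ and $w$ are positive integers, $L=w+1$, and $r=\lceil w/2\rceil$. We write $\|\cdot\|_q$ for the $L^q$ norm and $\operatorname{clip}$ for projection onto $[-1,1]$.

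An *excursion* is a nonempty word of letters $\pm1$ whose partial sums are positive until the last one, which is zero. Its *height* is its largest partial sum. Let $c_{n,j}$ be the number of excursions of length $2j$ and height at most $n$, and put

$$\Gamma_{n,r}(p)=\sum_{j=1}^r c_{n,j}\,p^j(1-p)^j,\qquad 
\kappa_{n,w}=\frac{n}{n+1}-\frac1{n+1}\sum_{j=1}^{n}\cos^{2r}\frac{\pi j}{n+1}.$$

### 2.2. The Model

**The Price.** The prices $\lambda_k$, $k\in\mathbb Z$, are exogenous and i.i.d. Their distribution function $F$ is known and supported in $[\lambda_{\min},\lambda_{\max}]$. Let $\Delta=\lambda_{\max}-\lambda_{\min}>0$, let $\mu$ be the mean, and let $m$ be a median. The window at stage $k$ is $Y_k=(\lambda_{k-w},\dots,\lambda_{k-1})$.

**The Decisions and the States.** After seeing $\lambda_k$, the device buys $v_k$ units, a negative amount being a sale. A policy may use all prices seen so far and independent randomization. Almost surely it must satisfy

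$$s_0=0,\qquad s_{k+1}=s_k+v_k\in[0,n],\qquad |v_k|\le1 .$$

For ramp limit $\bar v$ and capacity $n\bar v$, all values below are multiplied by $\bar v$.

**The Value.** The value of a policy is

$$\mathcal V=\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\mathbf E[-\lambda_kv_k].$$

Since $\sum_k v_k$ is bounded, adding a constant to all prices does not change $\mathcal V$. Hence $\mathcal V\le\overline{\mathcal V}:=\mathbf E|\lambda_0-m|$. We call $\overline{\mathcal V}-\mathcal V$ the *loss*.

**Definition 1.** A policy is *$w$-predictable* if there are measurable functions $\phi_k$ with $v_k=\phi_k(Y_k,\lambda_k)$ almost surely for all $k\ge0$. The supremum of the value over such policies is $\mathcal V_{n,w}(F)$.

For such a policy, an operator who knows the rule and the last $w$ prices knows the response curve before the market clears. The definition allows the rule to depend on time, so it includes periodic resets. The policies we construct are time-invariant after a finite start-up.

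## 3. Characterization of the Optimal Predictable Policy

In this section the price is either low, $\lambda_{\min}$, or high, $\lambda_{\max}$. Without the predictability requirement, the *greedy rule* is optimal. It buys one unit at a low price unless the device is full, and sells one unit at a high price unless it is empty.

**Definition 2.** The *replay policy* determines $s_k$ as follows. Take the last $2r-1$ prices before stage $k$, treating those before stage $0$ as high. If at least $r$ of them are low, discard everything before the $r$-th most recent low price. Run the greedy rule from empty on what remains, and let $s_k$ be the final state.

**Theorem 1.** *Suppose that the price is $\lambda_{\min}$ with probability $p\in(0,1)$ and $\lambda_{\max}$ otherwise. Then:*

*(i) The replay policy is feasible and $w$-predictable. It buys zero or one unit at each low price, and sells one unit at each high price unless the device is empty.*

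*(ii) It is optimal among $w$-predictable policies, and $\mathcal V_{n,w}(F)=\Delta\,\Gamma_{n,r}(p)$.*

*(iii) $\Gamma_{n,r}(1/2)=\kappa_{n,w}/2$.*

**Remark 1.** Replaying a fixed number of prices can violate the ramp limit. With $n=3$ and three prices, the window low–low–low gives state 3, and its successor low–low–high gives state 1. The replay policy avoids this by counting low prices instead of stages.

**Remark 2.** If $n\ge2$, then $c_{n,j}\ge1$ for all $j$, so the value is strictly increasing in $r$. For two-point prices and $n\ge2$, therefore, no profit-maximizing policy is predictable from any finite window.

## 4. Characterization of the Economic Value of Predictable Storage

### 4.1. Analytical bounds for arbitrary price distributions

**Theorem 2.** *For every $F$ supported in $[\lambda_{\min},\lambda_{\max}]$,*

$$\kappa_{n,w}\,\overline{\mathcal V}\;\le\;\mathcal V_{n,w}(F)\;\le\;\int_{\lambda_{\min}}^{\lambda_{\max}}\Gamma_{n,r}(F(t))\,dt\;\le\;\frac\Delta2\,\kappa_{n,w}.$$

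*All three inequalities are equalities when each endpoint has probability $1/2$.*

**Corollary 1.** *If the mean $\mu\in(\lambda_{\min},\lambda_{\max})$ is also fixed, the maximum of $\mathcal V_{n,w}(F)$ is $\Delta\,\Gamma_{n,r}\big((\lambda_{\max}-\mu)/\Delta\big)$. It is attained by the distribution on the two endpoints.*

*Table 1. The factor $\kappa_{n,w}$.*

| | $w=4$ | $w=12$ | $w=24$ | $w=64$ | $w\to\infty$ |
|---|---|---|---|---|---|
| $n=2$ | 0.625 | 0.667 | 0.667 | 0.667 | 0.667 |
| $n=5$ | 0.625 | 0.774 | 0.823 | 0.833 | 0.833 |
| $n=9$ | 0.625 | 0.774 | 0.839 | 0.892 | 0.900 |
| $n\to\infty$ | 0.625 | 0.774 | 0.839 | 0.901 | 1 |

**Remark 3.** By (A.4) below,

$$1-\kappa_{n,w}\ge\binom{2r}{r}4^{-r}\sim\sqrt{\frac{2}{\pi w}},$$

with equality exactly when $n\ge r$. Faghih et al. observe that $n=9$ yields 90% of $\Delta/2$. A predictable device needs $w\ge63$ to reach that level, whatever its capacity. For small devices, however, predictability is cheap. With $n=5$ and symmetric two-point prices, a window of 24 prices costs about 1.3% of the unrestricted value.

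### 4.2. Continuous price distributions

When prices near the median occur, the device can correct its state cheaply at those prices. The loss then falls from order $w^{-1/2}$ to order $w^{-1}$.

**Theorem 3.** *Fix a continuous $F$ that is differentiable at $m$ with $F'(m)=f>0$. As $w\to\infty$, uniformly over $n\ge2\sqrt{w\ln w}$,*

$$\mathcal V_{n,w}(F)=\overline{\mathcal V}-\frac{1+o(1)}{4fw}.$$

The policy in the proof shifts its buy/sell threshold by a moving average, which cancels past trades in expectation. The shift creates a random error of its own, and this error must also be forgotten within the window. Three further averages and a final repair make the cancellation exact.

## 5. Implications for the Required Reserves

Exact predictability corresponds to full reliability with no reserve for storage. We now allow occasional errors. Suppose that the device follows any feasible policy and the operator uses a time-invariant forecast $\hat v_k=\phi(Y_k,\lambda_k)\in[-1,1]$. The mean use of reserves is

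$$e=\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\mathbf E|v_k-\hat v_k|.$$

**Theorem 4.** *Fix $F$, and consider any sequence of capacities, policies and time-invariant forecasts with $w\to\infty$ and $(n+w)e\to0$.*

*(i) If $F$ is as in Theorem 3, the loss is at least $(1-o(1))/(4fw)$.*

*(ii) If each endpoint has probability $1/2$, the loss is at least $(1-o(1))\Delta/\sqrt{2\pi w}$.*

By Theorem 3 and Remark 3, both constants are attained with $e=0$ when the capacity is large enough.

**Remark 4.** The hypothesis cannot be weakened to $(n+w)e=O(1)$. In either case, let the device buy below the median and sell above it whenever possible, and let the operator assume that it is always possible. The stationary state is uniform on $\{0,\dots,n\}$, so $e=1/(n+1)$ and the loss is $\overline{\mathcal V}/(n+1)$. If $n/w\to\infty$, then $(n+w)e\to1$ while the loss is $o(1/w)$.

## 6. Conclusion

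Under i.i.d. prices, a finite price history can replace access to the storage state, at a cost that we have quantified. The factor $n/(n+1)$ in the sharp value bound becomes $\kappa_{n,w}$, and additional capacity cannot make up for a short window.

The value is exact for two-point prices. For continuous prices with positive density at the median, the loss is asymptotically exact when $n\ge2\sqrt{w\ln w}$. We have not determined it when $w$ and $n^2$ are comparable. Conversion losses and prices that react to storage also remain to be studied.

## Appendix

We use two published inequalities for martingale differences $D_1,\dots,D_T$ adapted to a filtration $(\mathcal F_k)$. The first is due to Davis (1970), with an absolute constant $C$:

$$\mathbf E\Big(\sum_kD_k^2\Big)^{1/2}\le C\,\mathbf E\max_{t\le T}\Big|\sum_{k\le t}D_k\Big|.\tag{A.1}$$

The second is the Burkholder–Rosenthal inequality (Burkholder 1973). For $q\ge2$,

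$$\Big\|\sum_kD_k\Big\|_q\le C_q\Big\|\sum_k\mathbf E[D_k^2\mid\mathcal F_{k-1}]\Big\|_{q/2}^{1/2}+C_q\Big(\sum_k\mathbf E|D_k|^q\Big)^{1/q}.\tag{A.2}$$

### Preliminary lemmas

A *window rule* is a measurable $\psi:\mathbb R^w\to[0,n]$ with $|\psi(Y_1)-\psi(Y_0)|\le1$ almost surely. Its value is $\mathbf E[-\lambda_0(\psi(Y_1)-\psi(Y_0))]$.

**Lemma 1.** *Window rules and $w$-predictable policies attain the same values.*

*Proof.* Given $\psi$, choose a fictitious window $y$. Move to the state $\psi(y)$ in $n$ stages, and then follow $\psi$ as if $y$ had been the price history. By Fubini's theorem this is feasible for almost every $y$. The policy is $w$-predictable and has the value of $\psi$.

Conversely, take a $w$-predictable policy. Define $\psi_k(y)=\mathbf E[s_k\mid Y_k=y]\in[0,n]$ and

$$\varepsilon_k=\psi_k(Y_k)+v_k-\psi_{k+1}(Y_{k+1}).$$

The price $\lambda_k$ is independent of $(s_k,Y_k)$, so $\psi_k(Y_k)+v_k=\mathbf E[s_{k+1}\mid Y_k,\lambda_k]$. Hence $\mathbf E[\varepsilon_k\mid Y_{k+1}]=0$. Since $\varepsilon_k$ is a function of $\lambda_{k-w},\dots,\lambda_k$, it has conditional mean zero given all prices after stage $k-w$. Those prices determine every later $\varepsilon_j$, so the $\varepsilon_k$ are orthogonal. Their sum over $k<N$ is $s_N-\psi_N(Y_N)$, which gives $\sum_k\|\varepsilon_k\|_2^2\le n^2$.

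Let $\bar\psi_N$ and $\bar\phi_N$ be the averages of the functions $\psi_k$ and $\phi_k$ over $k<N$. By stationarity of prices and the Cauchy–Schwarz inequality,

$$\big\|\bar\phi_N(Y_0,\lambda_0)-\bar\psi_N(Y_1)+\bar\psi_N(Y_0)\big\|_2\le n/\sqrt N+n/N .$$

Choose a subsequence that realizes the value of the policy and along which both averages converge weakly in $L^2$. Almost surely the limits satisfy $\psi\in[0,n]$ and $\psi(Y_1)-\psi(Y_0)=\phi(Y_0,\lambda_0)\in[-1,1]$. The average profit is a continuous linear functional of $\bar\phi_N$, so $\psi$ has the value of the policy. ∎

The count in the next lemma also occurs as a conserved quantity of the periodic box-ball system (Yoshihara et al. 2003).

**Lemma 2.** *Let $x_i\in\{\pm1\}$ and $s_i\in[0,n]$ be $L$-periodic sequences with $v_i=s_{i+1}-s_i\in[-1,1]$. Let $A(x)$ be the number of positions per period at which an excursion of height at most $n$ and length at most $L$ begins. Then, summing over one period,*

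$$\sum_{i:\,x_i=+1}v_i\le A(x).$$

*Proof.* Every excursion in $x$ has length at most $L$. Indeed, if one had length $T>L$, its partial sums would satisfy $P_T=P_L+P_{T-L}>0$.

Two excursions in $x$ are nested or disjoint. Call the maximal excursions of height at most $n$ *blocks*, and call the letters outside blocks *free*. A letter $+1$ begins an excursion of height at most $n$ exactly when it lies in a block. Thus the blocks contain $A(x)$ letters of each sign per period.

For any set $I$ of positions modulo $L$,

$$\sum_{i:\,x_i=+1}v_i\le\sum_{i\in I}v_i+\#\{i\notin I:x_i=+1\}+\#\{i\in I:x_i=-1\}.\tag{A.3}$$

If there is no free $+1$, take $I$ empty. If there is no free $-1$, take all positions, so that $\sum_Iv_i=0$. In both cases the right side is $A(x)$.

Otherwise the free letters, read cyclically with the blocks skipped, form $j\ge1$ runs of $+1$ and $j$ runs of $-1$. The last letter of a run of $+1$ and the next free letter enclose only blocks, so they delimit an excursion. Its height exceeds $n$, because its ends are free. Hence one of the enclosed blocks has height exactly $n$. Take the interval from the first letter of the run to the letter at which that block first reaches height $n$.

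These $j$ intervals are disjoint. Their union $I$ contains every free $+1$ and no free $-1$. The $v_i$ sum to at most $n$ over each interval, so $\sum_Iv_i\le jn$. Among the block letters in $I$, those equal to $+1$ outnumber those equal to $-1$ by $jn$. The two counts in (A.3) therefore total $A(x)-jn$. ∎

**Lemma 3.** $\mathcal V_{n,w}(F)\le\int_{\lambda_{\min}}^{\lambda_{\max}}\Gamma_{n,r}(F(t))\,dt$.

*Proof.* By Lemma 1 it suffices to consider a window rule $\psi$, say of value $\mathcal V$. Draw $L$ independent prices, repeat them periodically, and put $s_i=\psi(\lambda_{i-w},\dots,\lambda_{i-1})$.

Any $L$ consecutive prices of this sequence are i.i.d. with distribution $F$. Hence $|v_i|\le1$ almost surely and $\mathbf E[-\lambda_iv_i]=\mathcal V$ for every $i$. Also, the $v_i$ sum to zero over a period.

Let $x^t_i=+1$ if $\lambda_i\le t$, and $x^t_i=-1$ otherwise. Summing over a period and using Lemma 2,

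$$-\sum_i\lambda_iv_i=\int_{\lambda_{\min}}^{\lambda_{\max}}\sum_{i:\,\lambda_i\le t}v_i\,dt\le\int_{\lambda_{\min}}^{\lambda_{\max}}A(x^t)\,dt .$$

Since $\lfloor L/2\rfloor=r$, we have $\mathbf EA(x^t)=L\,\Gamma_{n,r}(F(t))$. Take expectations and divide by $L$. ∎

**Lemma 4.** *If $\lambda\sim F$ and $\lambda'\sim F'$ can be coupled with $\mathbf E[\lambda'\mid\lambda]=\lambda$, then $\mathcal V_{n,w}(F)\le\mathcal V_{n,w}(F')$.*

*Proof.* Take i.i.d. copies of the pair and a window rule $\psi$ for $F$, with increments $v_k$. Put $\psi'(y)=\mathbf E[\psi(Y_0)\mid Y_0'=y]$. The increments of $\psi'$ are $v'_k=\mathbf E[v_k\mid(\lambda'_i)_{i\in\mathbb Z}]\in[-1,1]$, so it is a window rule for $F'$. Moreover, $\mathbf E[\lambda'_kv'_k]=\mathbf E[\lambda'_kv_k]=\mathbf E[\lambda_kv_k]$. ∎

### Proof of Theorem 1

Write $+1$ for a low price and $-1$ for a high price. For a word $u$, let $G_u(s)$ be the state reached by the greedy rule from the integer state $s$. This map is nondecreasing and 1-Lipschitz.

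For $1\le i\le n$ and a single letter $x$, we have $G_x(s)\ge i$ if and only if $s\ge i-x$. The condition $s\ge0$ always holds, and $s\ge n+1$ never does. Iterating backward gives a case of the duality of Siegmund (1976):

> **(D)** $G_u(0)\ge i$ if and only if the partial sums of $u$, read backward, reach $i$ without first reaching $i-n-1$.

*(i)* Work with the two-sided price sequence. Let $u_k$ be the word from the $r$-th most recent low price before stage $k$ through stage $k-1$. A suffix of $u_k$ with positive sum has at most $r$ letters $+1$, and so has length at most $2r-1$. By (D), $G_{u_k}(0)$ is unchanged if $u_k$ is cut to its last $2r-1\le w$ letters. It is therefore the function of the window specified in Definition 2. Denote it by $s_k$.

If $\lambda_k$ is high, then $u_{k+1}$ is $u_k$ followed by $-1$. Hence $s_{k+1}=\max(0,s_k-1)$.

If $\lambda_k$ is low, write $u_k=az$, where $a$ consists of the first $+1$ and all the letters $-1$ that immediately follow it. Then $u_{k+1}$ is $z$ followed by $+1$. Since $G_a(0)\in\{0,1\}$, we have $G_z(0)\in\{s_k-1,s_k\}$. Hence

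$$s_{k+1}=\min(n,G_z(0)+1)\in\{s_k,s_k+1\}.$$

Every finite word has positive probability, so these relations hold for all windows. This covers the start-up, where the all-high window gives $s_0=0$.

*(ii)* The policy buys only at low prices and sells only at high prices. Its value is therefore $\Delta(1-p)\mathbf P(s_k\ge1)$, for any $k\ge w$.

By (D), $s_k\ge1$ exactly when the backward walk reaches $1$ before $-n$ within $2r-1$ steps. Prefix this walk with the letter $-1$ of a high price at stage $k$. A sale then occurs exactly when the resulting word begins with the negative of an excursion of height at most $n$ and length at most $2r$. This has probability $\Gamma_{n,r}(p)$. Lemma 3 gives the matching upper bound.

*(iii)* Let $p=1/2$. By (ii) and (D), $2\Gamma_{n,r}(1/2)=\mathbf P(G_y(0)\ge1)$, where $y$ is a uniform word of length $2r-1$.

Let $S_t$ be simple symmetric random walk from $0$. Reduce it modulo $2(n+1)$ and identify $i$ with $-1-i$. The resulting chain on $\{0,\dots,n\}$ has the law of the greedy state. By parity and then symmetry, with congruences modulo $2(n+1)$,

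$$1-2\Gamma_{n,r}(1/2)=\mathbf P(S_{2r-1}\equiv-1)=\mathbf P(S_{2r}\equiv0)=\frac1{n+1}\sum_{j=0}^n\cos^{2r}\frac{\pi j}{n+1}.\tag{A.4}$$

The last equality is Fourier inversion. The right side equals $1-\kappa_{n,w}$. ∎

### Proof of Theorem 2

The second inequality is Lemma 3. The third follows from Theorem 1(iii), because $\Gamma_{n,r}(p)$ is increasing in $p(1-p)$.

For the first inequality we may assume $\overline{\mathcal V}>0$. Couple $\lambda'\sim F$ with a fair sign $x$ that is $+1$ when $\lambda'<m$ and $-1$ when $\lambda'>m$, randomizing at $m$. Then

$$\lambda:=\mathbf E[\lambda'\mid x]=\mu-\overline{\mathcal V}x$$

is a symmetric two-point price with spread $2\overline{\mathcal V}$. Theorem 1 gives it the value $\kappa_{n,w}\overline{\mathcal V}$, and Lemma 4 applies. When each endpoint has probability $1/2$, we have $\overline{\mathcal V}=\Delta/2$, so the bounds coincide. ∎

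### Proof of Corollary 1

Given $\lambda\sim F$, let $\lambda'=\lambda_{\max}$ with probability $(\lambda-\lambda_{\min})/\Delta$, and let $\lambda'=\lambda_{\min}$ otherwise. Apply Lemma 4 and Theorem 1. ∎

### Proof of Theorem 3

A window rule has a time-invariant forecast with $e=0$. The lower bound on the loss therefore follows from Lemma 1 and Theorem 4(i), which is proved independently below. It remains to construct a window rule.

Fix $\theta\in(0,1/4)$, take $w$ large, and set

$$\delta=\theta w^{-1/2},\quad w_0=\lfloor(1-4\theta)w\rfloor,\quad w_1=w_2=w_3=\lfloor\theta w\rfloor,\quad J=\lfloor2\sqrt{w\ln w}\rfloor\le n .$$

Implied constants may depend on $F$, $\theta$ and the moment order $q$.

*Step 1: a target state.* The variables $U_k=1-2F(\lambda_k)$ are independent and uniform on $[-1,1]$. Put

$$\sigma(u)=\operatorname{clip}(u/\delta),\qquad \xi(u,h)=\sigma(u-h)-\mathbf E\,\sigma(U_0-h).$$

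If $|h|\le1/2$, then $\mathbf E\,\sigma(U_0-h)=-h$. Starting from $h_k^0=0$ and $\eta^0_k=\sigma(U_k)$, define recursively

$$d^i_k=\frac1{w_i}\sum_{l=1}^{w_i}\eta^i_{k-l}\quad(0\le i\le3),$$

$$h^{i+1}_k=h^i_k+d^i_k,\qquad\eta^{i+1}_k=\xi(U_k,h^{i+1}_k)-\xi(U_k,h^i_k)\quad(0\le i\le2).$$

Each $h_k^i$ depends only on prices before stage $k$. Hence each $(\eta^i_k)_k$ is a stationary sequence of martingale differences. The target state is

$$z_k=\sum_{i=0}^3\sum_{l=1}^{w_i}\Big(1-\frac{l-1}{w_i}\Big)\eta^i_{k-l}.$$

It depends only on the $w_0+3w_1\le(1-\theta)w$ prices before stage $k$. Its increment is $\sum_i(\eta^i_k-d^i_k)=\xi(U_k,h^3_k)-h^3_k-d^3_k$. Consequently,

$$z_{k+1}-z_k=\sigma(U_k-h^3_k)-d^3_k\qquad\text{if }|h^3_k|\le1/2.\tag{A.5}$$

*Step 2: moment bounds.* By independence and (A.2), $\|d^0_k\|_2^2\le1/w_0$ and $\|d^0_k\|_q=O(w^{-1/2})$.

For fixed $h$ and $h'$, the variable $|\sigma(U_0-h)-\sigma(U_0-h')|$ is at most $|h-h'|/\delta$ and has mean at most $|h-h'|$. Thus, for $q\ge2$,

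$$\mathbf E\big[|\eta^{i+1}_k|^q\,\big|\,\lambda_j,\ j<k\big]\le2^q\,\delta^{1-q}\,|d^i_k|^q .$$

By (A.2) and Minkowski's inequality,

$$\|d^{i+1}_k\|_q\le2C_q\big((w_1\delta)^{-1/2}+(w_1\delta)^{1/q-1}\big)\|d^i_k\|_q=O(w^{-1/4})\,\|d^i_k\|_q .$$

It follows that

$$\|d^i_k\|_q=O(w^{-1/2-i/4}),\qquad 0\le i\le3.\tag{A.6}$$

The same estimate, with weights in $[0,1]$, shows that the terms of $z_k$ with $i\ge1$ have total $L^q$ norm $O(w^{1/4})$. The term with $i=0$ is a weighted sum of independent centered variables in $[-1,1]$, and its squared weights total at most $w/3$. By Hoeffding's inequality, it exceeds $0.9\sqrt{w\ln w}$ in absolute value with probability at most $2w^{-1.2}$. Therefore $\mathbf P(|z_k|>J/2)=o(1/w)$.

Put $\epsilon=w^{-9/8}$. Call stage $k$ *good* if $|h^3_k|\le1/2$ and $|d^3_k|\le\epsilon$. By (A.6) with $q=24$ and Markov's inequality, a stage fails to be good with probability $O(w^{-3})$.

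*Step 3: exact feasibility.* Let $\tilde z_k$ be the projection of $J/2+z_k/(1+\epsilon)$ onto $[0,J]$. By (A.5), $|\tilde z_{k+1}-\tilde z_k|\le1$ at good stages. Define

$$a_k=\min_{j\ge0}\,(\tilde z_{k-j}+j),\qquad s_k=\max_{j\ge0}\,(a_{k-j}-j).$$

Both lie in $[0,J]$, and in each only the terms with $j\le J$ matter. Since $2J\le\theta w$ for large $w$, the state $s_k$ is a function of $Y_k$.

We have $a_{k+1}\le a_k+1\le s_k+1$ and $s_{k+1}=\max(a_{k+1},s_k-1)$. Hence $v_k=s_{k+1}-s_k\in[-1,1]$ for every price sequence, and $s_k$ defines a window rule.

Suppose that stages $k-2J,\dots,k$ are good. Then $s_k=\tilde z_k$ and $s_{k+1}=\tilde z_{k+1}$. If also $|z_k|,|z_{k+1}|\le J/2$, then (A.5) gives $|v_k-\sigma(U_k-h^3_k)|\le2\epsilon$. These conditions fail with probability $o(1/w)$, so

$$\mathbf E\,|v_k-\sigma(U_k-h^3_k)|=o(1/w).\tag{A.7}$$

*Step 4: the loss.* Almost surely $m-\lambda_k=Q(U_k)$, where $Q(u)=m-F^{-1}((1-u)/2)$. This function is bounded and nondecreasing, and $Q(u)=u/(2f)+o(u)$ as $u\to0$. The cost of moving the threshold to $h$ is

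$$b(h):=\overline{\mathcal V}-\mathbf E[Q(U_0)\operatorname{sign}(U_0-h)]=\int_0^{\operatorname{clip}(h)}Q(u)\,du .$$

Thus $b$ is bounded and $b(h)=h^2/(4f)+o(h^2)$.

Let $Z$ be uniform on $[-1,1]$ and independent of the prices. Then $\sigma(u)=\mathbf E\operatorname{sign}(u-\delta Z)$. Since $h^3_k$ is independent of $U_k$, (A.7) shows that the loss is $\mathbf E\,b(h^3_k+\delta Z)+o(1/w)$.

By Step 2, $h^3_k+\delta Z$ has second moment at most $(1+o(1))/w_0+\delta^2/3$ and fourth moment $O(w^{-2})$. Hence the loss is at most

$$\frac{1+o(1)}{4fw}\Big(\frac1{1-4\theta}+\frac{\theta^2}3\Big).$$

The rule does not depend on $n$, and $\theta$ can be taken arbitrarily small. ∎

### Proof of Theorem 4

Let $g=g(\lambda_{-w},\dots,\lambda_0)$ be a bounded symmetric function with $\mathbf Eg\in[\lambda_{\min},\lambda_{\max}]$. Suppose that changing one argument changes $g$ by at most $\ell$. We first show that, for an absolute constant $C'$,

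$$\mathcal V\le\mathbf E|\lambda_0-g|+C'\ell\sqrt{(n+w)e}+\Delta e.\tag{A.8}$$

Put $\bar\phi=\mathbf E\hat v_0$. Since $\sum_kv_k$ is bounded, $|\bar\phi|\le e$. Following the decomposition of Gordin (1969), define

$$R(y)=\mathbf E\Big[\sum_{j=0}^{w-1}\hat v_j\,\Big|\,Y_0=y\Big],\qquad D_k=\hat v_k-\bar\phi+R(Y_{k+1})-R(Y_k).$$

Then $|R|\le w$. The forecast $\hat v_{k+w}$ is independent of the prices before stage $k$, so the $D_k$ are stationary martingale differences. For every starting stage $a\ge0$,

$$\max_{t\le T}\Big|\sum_{k=a}^{a+t-1}D_k\Big|\le n+2w+Te+\sum_{k=a}^{a+T-1}|v_k-\hat v_k| .$$

The expectation of the left side does not depend on $a$. Averaging over $a$ bounds it by $n+2w+2Te$. By the Cauchy–Schwarz inequality and (A.1),

$$\sqrt T\,\mathbf E|D_0|\le C(n+2w+2Te).$$

Take $T=\lceil(n+w)/e\rceil$, or let $T\to\infty$ if $e=0$. This gives $\mathbf E|D_0|\le6C\sqrt{(n+w)e}$.

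Shifting all prices by the constant $\mathbf Eg$ and replacing $v_k$ by $\hat v_k$, we obtain

$$\mathcal V\le\mathbf E[(\mathbf Eg-\lambda_0)\hat v_0]+\Delta e\le\mathbf E|\lambda_0-g|-\mathbf E[g(\hat v_0-\bar\phi)]+\Delta e .$$

Symmetry of $g$ gives $\mathbf E[gR(Y_1)]=\mathbf E[gR(Y_0)]$. Hence

$$\mathbf E[g(\hat v_0-\bar\phi)]=\mathbf E[gD_0]=\mathbf E\big[(g-\mathbf E[g\mid Y_0])D_0\big].$$

The last term is at most $\ell\,\mathbf E|D_0|$ in absolute value. This proves (A.8).

Now let $x_i=\operatorname{sign}(m-\lambda_i)$, taking $m=\mu$ in case (ii), and let $S=\sum_{i=-w}^0x_i$. The $x_i$ are independent fair signs. The hypothesis implies $e=o(1/w)$.

*(i)* Take $g=m-S/(2fL)$, so that $\ell=1/(fL)$. Put $\gamma=-(S-x_0)/(2fL)$, which is independent of $\lambda_0$. As $t\to0$,

$$\mathbf E|\lambda_0-m-t|=\overline{\mathcal V}+\int_0^t(2F(m+u)-1)\,du=\overline{\mathcal V}+ft^2+o(t^2).$$

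Since $\mathbf E\gamma^2\sim1/(4f^2w)$ and $\mathbf E\gamma^4=O(w^{-2})$,

$$\mathbf E|\lambda_0-m-\gamma|=\overline{\mathcal V}+\frac{1+o(1)}{4fw}.$$

The difference $|\lambda_0-g|-|\lambda_0-m-\gamma|$ is at most $1/(2fL)$ in absolute value. It equals $-1/(2fL)$ when $|\lambda_0-m|>|\gamma|+1/(2fL)$, an event whose probability tends to one. Therefore

$$\mathbf E|\lambda_0-g|=\overline{\mathcal V}-\frac{1+o(1)}{4fw}.$$

The other terms in (A.8) are $o(1/w)$, which proves (i).

*(ii)* Here $\overline{\mathcal V}=\Delta/2$. Fix $\theta>0$ and take

$$g=\mu-\frac\Delta2\operatorname{clip}\Big(\frac{S}{\theta\sqrt L}\Big),\qquad \ell=\frac{\Delta}{\theta\sqrt L}.$$

By exchangeability of the $x_i$,

$$\mathbf E|\lambda_0-g|=\frac\Delta2\Big(1-\frac1L\,\mathbf E\Big[S\operatorname{clip}\Big(\frac S{\theta\sqrt L}\Big)\Big]\Big)\le\frac\Delta2\Big(1-\frac{\mathbf E|S|-\theta\sqrt L}{L}\Big).$$

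We have $\mathbf E|S|\sim\sqrt{2L/\pi}$, and the other terms in (A.8) are $o(w^{-1/2})$. Letting $w\to\infty$ and then $\theta\to0$ proves (ii). ∎
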